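# A Short Proof of Asymptotic Normality in Semi-functional Partial Linear Quantile Regression, with Corrected Centring and Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding, Lu, Zhang and Zhang (2018) state a root-$n$ central limit theorem for a kernel-based quantile estimator in the semi-functional partial linear model. We show that the statement is false as printed: both its centring and its variance can be wrong. We prove the corrected theorem under a subset of their regularity conditions. The bandwidth need only satisfy $h_0\to0$ and $n\phi^2(h_0)\to\infty$, where $\phi$ is the small-ball function. We also give a necessary and sufficient condition for the printed limit. The proof is an elementary leave-one-out argument, with no entropy bound, uniform Bahadur representation or U-statistic. Their uniform rate for the nonparametric component is proved with an extra term for the slope error and, for discontinuous kernels, an extra condition. Neither addition can be dropped.

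**Key words and phrases:** *Functional data analysis; Leave-one-out; Partial linear model; Quantile regression.*

**AMS Subject Classifications:** *Primary 62G05, Secondary 62G20.*

**Short title:** *Semi-functional Quantile Regression by Leave-one-out*

## 1 Introduction

The semi-functional partial linear model of Aneiros-Pérez and Vieu (2006) combines a linear effect of scalar covariates with an unspecified effect of a random curve. Ding et al. (2018), cited below as DLZZ, studied its quantile version. Their three-stage estimator parallels the one that Kai et al. (2011) developed for a scalar smoothing variable. Their main theorem asserts that the slope estimator is root-$n$ normal around the true slope.

The argument of DLZZ, the only one we know for this estimator, expands every first-stage fit with the help of the entropy bounds of Ferraty et al. (2010). It then inserts these expansions in the second-stage criterion and reduces a double sum to a single sum. This last step drops the smoothing bias and replaces an average of kernel weights by one. Section 4 shows that each of these changes can alter the limit, so the printed statement cannot be proved.

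In this paper we prove the theorem with both terms restored, for every model and bandwidth that the original statement covers. The idea is that deleting an observation from a quantile regression does not change the sign of its residual, unless that residual was zero. The leave-one-out fits therefore satisfy the first-stage estimating equations almost exactly. Subtracting an average of these equations from the second-stage score cancels the first-order effect of the first stage. Only one mean and one variance remain to be bounded, and a crude estimate at a single fixed point suffices for both. The probabilistic tools are Bernstein's inequality and the Lindeberg central limit theorem.

Several ingredients have precedents. The sign property is a form of Proposition 3.1 of Gibbs et al. (2025), and the count of zero residuals goes back to Koenker and Bassett (1978). The subtraction produces a Neyman orthogonal score; see Chernozhukov et al. (2018). Our covariance identity is the double centering used by Chen et al. (2022). Lemma A.1 is a score version of the convexity argument of Hjort and Pollard (2011), and Lemma A.3 uses the grid method of Bahadur (1966). Galvao et al. (2020) treat a related accumulation of remainders in panel quantile regression. We prove each of these ingredients in the form we need.

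Section 2 defines the estimator, and Section 3 states the results. Section 4 gives the counterexamples and Section 5 concludes. The proofs are in the Appendix.

## 2 Model and estimation

### 2.1 Model

Fix $\tau\in(0,1)$. The observations $W_i=(Y_i,X_i,Z_i)$, $i=1,\dots,n$, are independent copies of $W=(Y,X,Z)$, where
$$Y=m(X)+Z^\top\beta+\varepsilon. \tag{1}$$
Here $Z\in\mathbb R^p$, and $X$ has law $Q$ on a compact subset $S$ of a space with semi-metric $d$. As usual, $d$ is symmetric and satisfies the triangle inequality. Given $(Z,X)=(z,x)$, the error has density $f(\cdot|z,x)$ and distribution function $F(\cdot|z,x)$, with $F(0|z,x)=\tau$. Write $U=(1,Z^\top)^\top$, $e=(1,0,\dots,0)^\top\in\mathbb R^{p+1}$ and $\rho(u)=u\{\tau-I(u<0)\}$.

### 2.2 Estimation

Let $K$ be a kernel and let $h_0,h$ be deterministic bandwidths. The first-stage fit $\tilde\theta^{j}(x)$ minimizes
$$\sum_{i\ne j}K\{d(X_i,x)/h_0\}\,\rho(Y_i-U_i^\top v) \tag{2}$$
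over $v\in\mathbb R^{p+1}$. Ties are broken by a fixed measurable rule that depends only on the set of minimizers, such as smallest norm. The slope estimator $\hat\beta$ is any minimizer over $b$ of
$$\sum_{i=1}^n\rho\{Y_i-e^\top\tilde\theta^{i}(X_i)-Z_i^\top b\}. \tag{3}$$
Finally, $\hat m(x)$ is any minimizer over $a$ of
$$\sum_{i=1}^nK\{d(X_i,x)/h\}\,\rho(Y_i-a-Z_i^\top\hat\beta). \tag{4}$$
These are the estimators of DLZZ, Section 2.2.

## 3 Asymptotic properties

Put
$$G(x)=E\{f(0|Z,X)UU^\top\mid X=x\},\qquad H(x)=E\{f(0|Z,X)Z\mid X=x\},$$
$$M=E\{f(0|Z,X)ZZ^\top\},\qquad A=H(X)e^\top G(X)^{-1}U,\qquad N=E(Z-A)(Z-A)^\top .$$
DLZZ print $Z$ for $U$ in $A$, but the dimensions require $U$. We use the following conditions.

- **(A1)** There are constants $c_1,c_2>0$ and a positive function $\phi$ such that $c_1\phi(r)\le P\{d(X,x)\le r\}\le c_2\phi(r)$ for all $x\in S$ and small $r>0$.
- **(A2)** $|m(x)-m(y)|\le c_3\,d(x,y)^\alpha$ on $S$, for some $\alpha>0$.
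- **(A3)** $K$ is bounded, nonnegative and zero outside $[0,1]$. For some $c_4>0$, $EK\{d(X,x)/r\}\ge c_4\phi(r)$ for all $x\in S$ and small $r>0$.
- **(A4)** $Z$ is bounded. On a fixed neighbourhood of zero, $f(\cdot|z,x)$ is bounded and Lipschitz, uniformly in $(z,x)$.
- **(A5)** $G$ is continuous and nonsingular on $S$.

**Remark 1** These conditions are contained in conditions C1–C9 of DLZZ. Conditions A1, A2 and A5 come from C1, C2 and C9; open and closed balls obey the same bounds because their $\phi$ is continuous near zero. Condition A4 follows from C7 and C8, since a density with a bounded derivative is bounded. Condition A3 is the standard consequence of C1, C3 and C4 with which the proof of their Lemma A.1 begins. As in that proof, the case $K(1)>0$ is understood to mean that $K$ is bounded away from zero on $[0,1]$.

Let $\psi_n$ be the logarithm of the least number of balls of radius $\ell_n=(\log n)/n$, centred in $S$, that cover $S$. Theorem 1 of DLZZ asserts that
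$$\sqrt n(\hat\beta-\beta)\xrightarrow{\mathcal L}\mathcal N\{0,\tau(1-\tau)M^{-1}NM^{-1}\} \tag{5}$$
under C1–C9 and
$$h_0\to0,\qquad nh_0^{4\alpha}/\psi_n\to0,\qquad \psi_n/\{n\phi^2(h_0)\}\to0. \tag{6}$$
Their C5 forces $\psi_n>0$, hence $\psi_n\ge\log2$. Their hypotheses therefore imply $n\phi^2(h_0)\to\infty$.

To state the correct result, define
$$k(x,y)=\frac{K\{d(x,y)/h_0\}}{EK\{d(x,X)/h_0\}},\qquad \bar m(x)=\int k(x,y)m(y)\,Q(dy),\qquad w(y)=\int k(x,y)\,Q(dx),$$
$$N_n=E\{Z-w(X)A\}\{Z-w(X)A\}^\top,\qquad \omega_n=\sup_{d(x,y)\le h_0}\|G(x)-G(y)\| .$$
The kernel $k$ integrates to one in $y$, but it need not do so in $x$.

**Theorem 1.** *Assume A1–A5, $h_0\to0$ and $n\phi^2(h_0)\to\infty$. There are deterministic vectors $b_n$, defined in Lemma A.2, such that*
$$b_n=-M^{-1}E[H(X)\{\bar m(X)-m(X)\}]+O\{h_0^\alpha(h_0^\alpha+\omega_n)\}=O(h_0^\alpha) \tag{7}$$
*and*
$$\sqrt n(\hat\beta-\beta-b_n)=-M^{-1}\frac1{\sqrt n}\sum_{i=1}^n\{I(\varepsilon_i\le0)-\tau\}\{Z_i-w(X_i)A_i\}+o_p(1). \tag{8}$$
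*The matrices $N_n$ are bounded. Along any subsequence on which $N_n\to N_*$, the left side of (8) converges in law to $\mathcal N\{0,\tau(1-\tau)M^{-1}N_*M^{-1}\}$. The limit (5) holds if and only if $\sqrt n\,b_n\to0$ and $N_n\to N$.*

The two requirements can be checked through the asymmetry $\eta_n=\iint|k(x,y)-k(y,x)|\,Q(dx)Q(dy)$.

**Corollary 1.** *Under the assumptions of Theorem 1, (5) holds if $\eta_n\to0$ and $\sqrt n\,h_0^\alpha(h_0^\alpha+\omega_n+\eta_n)\to0$.*

**Remark 2** Suppose that $S$ is isometric to an interval, $X$ has a positive Lipschitz density, and $m$ and $G$ are Lipschitz. Then $k(x,y)=k(y,x)\{1+O(h_0)\}$ outside a boundary strip of mass $O(h_0)$, so $\omega_n+\eta_n=O(h_0)$. Corollary 1 then gives (5) whenever $nh_0^2\to\infty$ and $nh_0^4\to0$.

For $\hat m$ we also use the remaining parts of C3–C5. These say that $K$ is Lipschitz on $[0,1)$, that $\phi'$ is bounded above near zero, and that for large $n$
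$$(\log n)^2/\{n\phi(h)\}<\psi_n<n\phi(h)/\log n. \tag{9}$$

**Theorem 2.** *Assume A1–A5, the three conditions just listed, and $h\to0$. If $K$ is discontinuous at $1$, assume in addition that*
$$\sup_{x\in S}P\{|d(X,x)-h|\le\ell_n\}=O(\ell_n). \tag{10}$$
*Then, for a constant $C$,*
$$\sup_{x\in S}|\hat m(x)-m(x)|\le C\|\hat\beta-\beta\|+O_p\Big(h^\alpha+\sqrt{\psi_n/\{n\phi(h)\}}\Big). \tag{11}$$

**Remark 3** If $h_0$ is as in Theorem 1 and $h_0=O(h)$, the second term of (11) absorbs the first. This gives the rate in Theorem 2 of DLZZ. Their statement has neither the first term nor condition (10).

## 4 Counterexamples

In both examples $\tau=1/2$, $K=I_{[0,1]}$ and $\alpha=1$. The variables $X,Z,\varepsilon$ are independent, $Z$ is Bernoulli$(1/2)$, and $\varepsilon$ is standard normal with density $f_0$ at zero.

No density is bounded away from zero on the whole line, so we read that part of C7 locally. If C7 is instead meant to hold on the support, take $\varepsilon$ uniform on $[-1,1]$; the arguments are the same. Conditions C6–C9 hold, and direct calculation gives
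$$H=M=f_0/2,\qquad A=1-Z,\qquad N=1,\qquad \omega_n=0 .$$

**Example 1.** Let $D_1,D_2,\dots$ be independent and uniform on $\{0,1,2\}$, and put $T=\sum_l9^{-l}D_l$. The covariate is the curve $X(u)=I(u\le T)$ in $L^2[0,1]$, so $d(X,X')=|T-T'|^{1/2}$.

If two digit sequences first differ at place $l$, then $\frac34 9^{-l}\le|T-T'|\le\frac94 9^{-l}$, so $d\asymp3^{-l}$. Hence we may take $\phi(r)=r\wedge1$, and $\psi_n\asymp\log n$. For the same reason
$$m(X)=\lambda\sum_l3^{-l}I(D_l=1)$$
is Lipschitz. Take $h_0^2=\frac32 9^{-j}$ with $3^{j}\asymp n^{2/7}$. Then C1–C9 and (6) all hold.

Two curves are within $h_0$ of each other exactly when their first $j-1$ digits agree and their $j$th digits differ by at most one. Such a ball has mass $3\cdot3^{-j}$ if its centre has $D_j=1$, and mass $2\cdot3^{-j}$ otherwise. Therefore
$$w(X)=\tfrac12+\tfrac13+\tfrac12=\tfrac43\ \text{ if }D_j=1,\qquad w(X)=\tfrac12+\tfrac13=\tfrac56\ \text{ otherwise}.$$
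It follows that
$$N_n=\tfrac12+\tfrac12Ew^2(X)=\tfrac{37}{36},\qquad E\{\bar m(X)-m(X)\}=E[\{w(X)-1\}m(X)]=\lambda3^{-j}/9 .$$
By (7), $b_n=-\lambda3^{-j}/9+O(n^{-4/7})$. Theorem 1 now has three consequences.

(a) *The variance in (5) can be wrong.* If $\lambda=0$, then $\sqrt n(\hat\beta-\beta)$ has a centred normal limit with variance $37/(36f_0^2)$. The variance in (5) is $1/f_0^2$.

(b) *Root-$n$ consistency can fail.* If $\lambda=1$, then $\sqrt n(\hat\beta-\beta)\to-\infty$ in probability.

(c) *The first term of (11) is needed.* Let $\lambda=1$, and take $h\asymp n^{-1/3}$ of the same form as $h_0$, so that the shell in (10) is empty for large $n$. In the window at a fixed $x$, the values $Y_i-Z_i\hat\beta-m(x)$ equal $\varepsilon_i+|b_n|Z_i$ up to a uniform $O_p(n^{-1/3})$. Their sample median is $|b_n|/2+O_p(n^{-1/3})$. This has order $n^{-2/7}$, whereas the second term of (11) has order $n^{-1/3}\sqrt{\log n}$.

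**Example 2.** This example shows that (10) cannot be dropped. Let $m=0$, and let $X$ be uniform on $\{-1,0,1\}^{\mathbb N}$. If $x$ and $y$ first differ at place $j$, put
$$d(x,y)=3^{-j}\Big(1+\sum_{l>j}9^{-l}x_ly_l\Big).$$
The bracket lies within $1/72$ of one. The triangle inequality therefore needs checking only when $y$ and $z$ first differ from $x$ at $j$, and from each other at $j'>j$. In that case $|d(x,y)-d(x,z)|\le9^{-j'}\le d(y,z)$.

Again $\phi(r)=r\wedge1$ and $\psi_n\asymp\log n$. Take $h_0=h=3^{-j}\asymp n^{-1/3}$. Then C1–C9 hold, and $\hat\beta$ is consistent by Theorem 1.

Almost surely there is an $l>j$ such that the $l$th coordinate of $X_i$ is nonpositive exactly for those $i\le n$ with $\varepsilon_i>0$. Let $x$ have a one at place $l$ and zeros elsewhere. Its window consists of the observations whose first $j$ coordinates vanish, and those with $\varepsilon_i>0$ whose first nonzero coordinate is the $j$th. Each group has size $nh\{1+o_p(1)\}$. Hence $\hat m(x)\to F^{-1}(2/3)>0$ in probability, and $\hat m$ is not uniformly consistent.

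## 5 Concluding remarks

The leave-one-out form of the first stage reduces the limit theory of $\hat\beta$ to a mean bound and a variance bound. Under A1–A5 the resulting expansion holds whenever $h_0\to0$ and $n\phi^2(h_0)\to\infty$, and it determines exactly when the limit stated by DLZZ is correct. We have not treated cross-validated bandwidths or the kNN version of the estimator.

## 6 Appendix

Replacing $Y$ by $Y-Z^\top\beta$, we may assume $\beta=0$. Until the proof of Theorem 2, write $\phi=\phi(h_0)$ and $\nu=n\phi$, so that $\sqrt n/\nu\to0$. The sample size is large, and the constants $c,C>0$ and all $O$ and $o$ terms are uniform in $x$.

By A1 and A3,
$$0\le k(x,y)\le C\phi^{-1}I\{d(x,y)\le h_0\},\qquad Ek(x,X)=1,\qquad w\le C. \tag{12}$$
By A4 and the boundedness of $F$, for $u$ near zero and all $u'$,
$$|F(u'|z,x)-F(u|z,x)-f(u|z,x)(u'-u)|\le C(u'-u)^2. \tag{13}$$
By A5 and compactness, $\omega_n\to0$ and the eigenvalues of $G(x)$ lie in $[c,C]$. The same holds for $M$, which is a principal submatrix of $EG(X)$. Note that $H$ is a block of $G$.

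**Lemma A.1.** *Let $J$ be a $q\times q$ matrix with $\|J\|,\|J^{-1}\|\le\lambda$. There is $R=R(q,\lambda)$ with the following property. Let $L:\mathbb R^q\to\mathbb R$ be convex, with a subgradient $D(y)$ at each $y$, and let $u\in\mathbb R^q$ and $t>0$. Suppose that*
$$\|D(y)-J(y-u)\|\le t\quad\text{for all }y\in t\mathbb Z^q\text{ with }\|y-u\|\le Rt .$$
*Then $L$ attains its minimum, and every minimizer lies within $3Rt$ of $u$.*

*Proof.* Put $\kappa=1+\lambda\sqrt q$ and $R=2\kappa\lambda+\sqrt q$. Suppose $\|v-u\|>3Rt$, and let $a=(v-u)/\|v-u\|$. Choose a lattice point $y$ within $\sqrt q\,t$ of $u+2\kappa tJ^{-1}a$. Then $\|y-u\|\le Rt$ and $\|D(y)-2\kappa ta\|\le\kappa t$. Hence
$$L(v)-L(y)\ge D(y)^\top(v-u)-D(y)^\top(y-u)\ge\kappa t\|v-u\|-3\kappa t\cdot Rt>0 .$$
Since $L$ is continuous, both claims follow. ∎

The population scores of the first two stages are
$$\Psi_x(v)=E[k(x,X)U\{I(Y\le U^\top v)-\tau\}],\qquad \Phi_x(a,b)=E[Z\{I(Y\le a+Z^\top b)-\tau\}\mid X=x].$$

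**Lemma A.2.** *The function $\Psi_x$ has a unique zero $\theta(x)=m(x)e+O(h_0^\alpha)$, at which its derivative is $J(x)=G(x)+o(1)$. The function $\Lambda(b)=\int\Phi_x\{e^\top\theta(x),b\}\,Q(dx)$ has a unique zero $b_n$, and (7) holds.*

*Proof.* Both functions are gradients of convex functions. Put $\gamma=h_0^\alpha(h_0^\alpha+\omega_n)=o(h_0^\alpha)$. For $\|v-\bar m(x)e\|\le h_0^\alpha$, A2 and (13) give
$$\Psi_x(v)=\int k(x,y)G(y)\{v-m(y)e\}\,Q(dy)+O(h_0^{2\alpha})=G(x)\{v-\bar m(x)e\}+O(\gamma).$$
Lemma A.1 with $t=C\gamma$ gives a zero $\theta(x)=\bar m(x)e+O(\gamma)$. For $b=O(h_0^\alpha)$, (13) then gives
$$\Lambda(b)=Mb+E[H(X)\{\bar m(X)-m(X)\}]+O(\gamma),$$
and Lemma A.1 gives a zero $b_n$ satisfying (7). By A4, the derivatives at these zeros are $G(x)+o(1)$ and $M+o(1)$. They are nonsingular and the zero sets are convex, so the zeros are unique. ∎

Let $\tilde\theta^{12}(x)$ be the fit (2) with observations 1 and 2 both deleted.

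**Lemma A.3.** *Put $t=\nu^{-3/5}$ and $r=\nu^{-2/5}$. For each $x$ there are a vector $\bar\theta(x)$ and an event $\Omega_x$, both determined by $W_3,\dots,W_n$, with $P(\Omega_x^c)\le Ct^2$. On $\Omega_x$ we have $\|\bar\theta(x)-\theta(x)\|\le r$, and $\tilde\theta^1(x)$, $\tilde\theta^2(x)$ and $\tilde\theta^{12}(x)$ all lie within $Ct$ of $\bar\theta(x)$. Moreover, for every $i$,*
$$E\{1\wedge\|\tilde\theta^i(x)-\theta(x)\|^2\}\le C/\nu. \tag{14}$$

*Proof.* Suppress $x$, and set
$$D(v)=\frac1{n-2}\sum_{i\ge3}k(x,X_i)U_i\{I(Y_i\le U_i^\top v)-\tau\},\qquad \bar\theta=\theta-J^{-1}D(\theta).$$
Let $\Omega_x$ be the event that $\|\bar\theta-\theta\|\le r$ and that $\|D(y)-D(\theta)-\Psi_x(y)\|\le t/2$ at every $y\in t\mathbb Z^{p+1}$ within $2r$ of $\theta$. There are $O(\nu^{(p+1)/5})$ such points.

By (12), the summands of $D(\theta)$ are bounded by $C/\phi$ and have second moment at most $C/\phi$. They are centred, so $E\|\bar\theta-\theta\|^2\le C/\nu$. By A4, the summands of $D(y)-D(\theta)$ have second moment at most $Cr/\phi$. Bernstein's inequality gives
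$$P(\Omega_x^c)\le C\exp(-c\nu r^2)+C\nu^{(p+1)/5}\exp(-c\nu t^2/r)\le Ct^2,$$
because $\nu r^2=\nu t^2/r=\nu^{1/5}$.

On $\Omega_x$, (13) gives $\|D(y)-J(y-\bar\theta)\|\le t/2+O(r^2)$ at these lattice points. They include all lattice points within $Rt$ of $\bar\theta$. Adding observation 1 or 2 to the sum changes $D$ by $O(1/\nu)$. Since $r^2+1/\nu=o(t)$, Lemma A.1 places all three fits within $3Rt$ of $\bar\theta$. This yields (14) for $i=1$, and symmetry gives it for every $i$. ∎

**Lemma A.4.** *Almost surely, for all $x$,*
$$\Big\|\sum_{i=1}^nk(x,X_i)U_i\big[I\{Y_i\le U_i^\top\tilde\theta^i(x)\}-\tau\big]\Big\|\le C/\phi. \tag{15}$$

*Proof.* Write $k_i=k(x,X_i)$ and discard the indices with $k_i=0$. Let $v$ minimize the full sum $\sum_ik_i\rho(Y_i-U_i^\top v)$. Then $\sum_ik_is_iU_i=0$, where $k_is_iU_i$ is a subgradient of the $i$th term at $v$. Here $|s_i|\le1$, and $s_i=I(Y_i\le U_i^\top v)-\tau$ whenever $Y_i\ne U_i^\top v$.

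It follows that $-k_is_iU_i$ is a subgradient at $v$ of the sum with term $i$ deleted. Since $\tilde\theta^i(x)$ minimizes that sum,
$$s_iU_i^\top\{\tilde\theta^i(x)-v\}\ge0 .$$
So if $Y_i\ne U_i^\top v$, deleting observation $i$ can only move its fitted value further from $Y_i$ on the same side. The $i$th term of (15) then equals $k_is_iU_i$.

The errors have conditional densities, so almost surely no $v$ fits more than $p+1$ observations exactly. Thus the sum in (15) differs from $\sum_ik_is_iU_i=0$ in at most $p+1$ terms, each of size at most $C/\phi$. ∎

**Proof of Theorem 1.** Fix $s\in\mathbb R^p$, on which constants may now depend, and put $b=b_n+s/\sqrt n$. As a function of $s$, the criterion (3) has the subgradient
$$D_n(s)=\frac1{\sqrt n}\sum_iZ_i\big[I\{Y_i\le e^\top\tilde\theta^i(X_i)+Z_i^\top b\}-\tau\big].$$
Let $g_i^0=\{I(\varepsilon_i\le0)-\tau\}\{Z_i-w(X_i)A_i\}$ and $V_n=n^{-1/2}\sum_ig_i^0$. We show that
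$$D_n(s)=V_n+Ms+o_p(1). \tag{16}$$

*Step 1: subtract the first-stage equations.* Put
$$\Gamma(x)=\partial_a\Phi_x\{e^\top\theta(x),b_n\}\,e^\top J(x)^{-1}=H(x)e^\top G(x)^{-1}+o(1).$$
For a function $\vartheta:S\to\mathbb R^{p+1}$ define
$$g(W;\vartheta)=Z\big[I\{Y\le e^\top\vartheta(X)+Z^\top b\}-\tau\big]-\int k(x,X)\Gamma(x)U\big[I\{Y\le U^\top\vartheta(x)\}-\tau\big]Q(dx).$$
This is bounded because $w\le C$. Let $g_i=g(W_i;\tilde\theta^i)$. By Lemma A.4,
$$D_n(s)=n^{-1/2}\sum_ig_i+O(\sqrt n/\nu).$$
Let $E_i$ denote integration over $W_i$ alone, and write $g_i=g_i^0+E_ig_i+\xi_i$. Then $E_i\xi_i=0$.

*Step 2: the mean.* Since $\tilde\theta^i$ does not involve $W_i$,
$$E_ig_i=\int\big[\Phi_x\{e^\top\tilde\theta^i(x),b\}-\Gamma(x)\Psi_x\{\tilde\theta^i(x)\}\big]Q(dx).$$
The function $(v,b)\mapsto\Phi_x(e^\top v,b)-\Gamma(x)\Psi_x(v)$ is bounded. Expand it at $(\theta(x),b_n)$ using (13). Its value there integrates to $\Lambda(b_n)=0$. Its $v$-derivative vanishes by the choice of $\Gamma$, and its $b$-derivative integrates to $M+o(1)$. The remainder is $O\{(1\wedge\|v-\theta(x)\|^2)+1/n\}$. By (14),
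$$E\|\sqrt n\,E_ig_i-Ms\|\le o(1)+C\sqrt n/\nu\to0 .$$
Hence $n^{-1/2}\sum_iE_ig_i=Ms+o_p(1)$.

*Step 3: the variance.* By exchangeability,
$$E\Big\|n^{-1/2}\sum_i\xi_i\Big\|^2=E\|\xi_1\|^2+(n-1)E\xi_1^\top\xi_2 .$$
Only points $x$ with $d(x,X_1)\le h_0$ enter $g_1$. At these points $\Gamma(x)U_1=A_1+o(1)$. By Lemma A.2, (14) and A4, each indicator in $g_1$ differs from $I(\varepsilon_1\le0)$ with probability $o(1)$, uniformly given $(X_1,Z_1)$. Hence $E\|g_1-g_1^0\|\to0$. By boundedness, $E\|\xi_1\|^2\to0$.

For $i=1,2$, define $g_i'$ and $\xi_i'$ with $\tilde\theta^{12}$ in place of $\tilde\theta^i$. Then $\xi_1'$ does not involve $W_2$, $\xi_2'$ does not involve $W_1$, and $E_i\xi_i=E_i\xi_i'=0$. Therefore
$$E\xi_1^\top\xi_2=E(\xi_1-\xi_1')^\top(\xi_2-\xi_2'). \tag{17}$$

The fits $\tilde\theta^1(x)$ and $\tilde\theta^{12}(x)$ coincide unless $d(x,X_2)\le h_0$. On $\Omega_x$, Lemma A.3 shows that exchanging them changes an indicator in $g_1$ only if $\varepsilon_1$ lies within $Ct$ of
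$$U_1^\top\bar\theta(x)-m(X_1)\qquad\text{or}\qquad e^\top\bar\theta(x)+Z_1^\top b-m(X_1).$$
Both numbers are $o(1)$ on $\Omega_x$ when $d(x,X_1)\le h_0$. Let $\Xi_x$ be the event that $\Omega_x$ fails or $\varepsilon_1$ lies in one of these two intervals. The measure $\mu(dx)=\delta_{X_1}(dx)+k(x,X_1)Q(dx)$ has mass at most $C$, and
$$\|g_1-g_1'\|\le B_1:=C\int I\{d(x,X_2)\le h_0\}\,I(\Xi_x)\,\mu(dx).$$

Let $\mathcal G$ be generated by $X_1,X_2,W_3,\dots,W_n$, and put $\bar B_1=E(B_1\mid\mathcal G)$. By A4, $P(\Xi_x\mid\mathcal G)\le I(\Omega_x^c)+Ct$ when $d(x,X_1)\le h_0$. Now $X_1$, $X_2$ and $\Omega_x$ are independent. The Cauchy–Schwarz inequality for $\mu$ therefore gives
$$E\bar B_1^2\le C\sup_x\big[P\{d(x,X_2)\le h_0\}\{P(\Omega_x^c)+t^2\}\big]\le C\phi t^2 .$$

Define $B_2$ and $\bar B_2$ symmetrically, so that $\|\xi_i-\xi_i'\|\le B_i+E_iB_i$. The variable $B_1$ involves $W_2$ only through $X_2$, and $B_2$ involves $W_1$ only through $X_1$. They are thus independent given $\mathcal G$. Also $E_iB_i=E_i\bar B_i$ is $\mathcal G$-measurable. By (17) and the Cauchy–Schwarz and Jensen inequalities,
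$$n|E\xi_1^\top\xi_2|\le nE\{(\bar B_1+E_1\bar B_1)(\bar B_2+E_2\bar B_2)\}\le4nE\bar B_1^2\le C\nu t^2=C\nu^{-1/5}\to0 .$$
This proves (16).

*Step 4: conclusion.* The $g_i^0$ are independent, uniformly bounded and centred, with covariance $\tau(1-\tau)N_n$. So $N_n$ is bounded and $u_n=-M^{-1}V_n=O_p(1)$.

Fix $\delta>0$. With probability as close to one as we wish, the points of $\delta\mathbb Z^p$ within $R\delta$ of $u_n$ belong to a fixed finite set. Apply (16) on that set. Lemma A.1 then gives
$$P\{\|\sqrt n(\hat\beta-b_n)-u_n\|>3R\delta\}\to0,$$
which proves (8). Lindeberg's theorem gives the subsequential limits. In particular, (5) holds if $\sqrt n\,b_n\to0$ and $N_n\to N$.

Conversely, (5) and (8) force $\sqrt n\,b_n$ to be bounded. Let $(b_*,N_*)$ be any limit point of $(\sqrt n\,b_n,N_n)$. Then the law in (5) equals $\mathcal N\{b_*,\tau(1-\tau)M^{-1}N_*M^{-1}\}$, so $b_*=0$ and $N_*=N$. ∎

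**Proof of Corollary 1.** Since $w(y)-1=\int\{k(x,y)-k(y,x)\}Q(dx)$, we have $E|w(X)-1|\le\eta_n$. As $w$ is bounded, $N_n\to N$. Interchanging $x$ and $y$ gives
$$2E[H(X)\{\bar m(X)-m(X)\}]=\iint\{H(x)k(x,y)-H(y)k(y,x)\}\{m(y)-m(x)\}\,Q(dx)Q(dy).$$
The right side is $O\{h_0^\alpha(\omega_n+\eta_n)\}$, so (7) gives $\sqrt n\,b_n\to0$. ∎

**Proof of Theorem 2.** Now put $\nu=n\phi(h)$, $\sigma=(\psi_n/\nu)^{1/2}$ and $K_i(x)=K\{d(X_i,x)/h\}$. By (9), we have $\psi_n\ge\log2$, $\sigma\to0$ and $\sigma\nu>\log n$.

When $K_i(x)>0$, the value $Y_i-Z_i^\top\hat\beta-m(x)$ differs from $\varepsilon_i$ by at most $C(h^\alpha+\|\hat\beta-\beta\|)$. Weighted quantiles move by no more than this amount. It therefore suffices to show that, for a large constant $L$ and with probability close to one, both sums
$$T^\pm(x)=\pm\sum_iK_i(x)\{I(\varepsilon_i\le\pm L\sigma)-\tau\}$$
are positive for all $x$. By A3, A5 and (13), $ET^\pm(x)\ge cL\sigma\nu$ for large $n$, with $c$ independent of $L$.

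Cover $S$ by $\exp(\psi_n)$ balls of radius $\ell_n$, and consider one with centre $x'$. We bound $|K_i(x)-K_i(x')|$ on this ball by a variable $\Delta_i$. If $\liminf_{r\to0}\phi(r)>0$, then A1 makes $S$ finite up to distance zero, and we take $\Delta_i=0$. Otherwise the bound on $\phi'$ gives $\phi(r)\le Cr$, so $\ell_n\le\phi(h)\le Ch$. In that case take
$$\Delta_i=C(\ell_n/h)I\{d(X_i,x')\le h+\ell_n\}+C\,I\{|d(X_i,x')-h|\le\ell_n\},$$
omitting the second term if $K$ is continuous at $1$. The $\Delta_i$ are bounded, and $E\Delta_i\le C\ell_n$ by A1 and (10).

On the ball, $T^\pm(x)\ge T^\pm(x')-\sum_i\Delta_i$. The right side is a sum of independent bounded terms with total variance at most $C\nu$. For large $L$ its mean is at least $cL\sigma\nu-C\log n\ge cL\sigma\nu/2$. By Bernstein's inequality it is nonpositive with probability at most $\exp(-cL^2\psi_n)$.

Summing over the balls and the two signs gives the bound $2\exp\{(1-cL^2)\psi_n\}$. Since $\psi_n\ge\log 2$, this is arbitrarily small for large $L$. ∎
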